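# Removing the Stability Assumption from Augmented Lagrangian Duality: The Threshold for Linearly Constrained Mixed-Integer Cubic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Gonen and Avriel requires a program to satisfy a boundedness condition and to be stable of degree 0. We study when the second hypothesis can be deleted for mixed-integer programs with a polynomial objective and linear constraints with rational matrices. No convexity, coercivity or bound on the variables is assumed. For a cubic objective, the boundedness condition alone gives strong duality if there are at most two integer variables, and the dual optimum of the sharp Lagrangian is then attained for every feasible program. With more integer variables, a gap can arise only from a ray on which the objective is constant and which approaches the integer lattice slowly. The threshold is exact: a cubic program with three integer variables, and a quartic program with none, have a gap for every admissible multiplier function that is continuous at the origin.

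## 1. INTRODUCTION

Given $S\subset\mathbb R^n$, $f:S\to\mathbb R$ and $g:S\to\mathbb R^m$, consider the program

$$(P)\qquad V_P=\inf\{f(x):x\in S,\ g(x)=0\}.\tag{1.1}$$

Let $T=Y\times\mathbb R_+$, where $0\in Y\subset\mathbb R^m$. A real-valued multiplier function $\varphi$ on $\mathbb R^m\times T$ determines

$$L(x,y,r)=f(x)+\varphi(g(x),y,r),\qquad H(y,r)=\inf_{x\in S}L(x,y,r),\tag{1.2}$$

and the dual program

$$(D)\qquad V_D=\sup_{(y,r)\in T}H(y,r).\tag{1.3}$$

Gonen and Avriel [9, Theorem 4] proved that $V_P=V_D$ for a large class of functions $\varphi$, under two hypotheses on (P). Some $L(\cdot,0,r)$ must be bounded below, and (P) must be stable of degree 0. On a noncompact set, checking stability is essentially as hard as proving the conclusion.

Our purpose is to remove the stability hypothesis on those parts of $S$ that are mixed-integer polyhedral sets, with $g$ affine and $f$ cubic. Assume the boundedness condition and rational constraint matrices. Then stability need not be assumed on such a part unless the cubic form of $f$ vanishes on a recession direction having three rationally independent entries among its integer coordinates. In particular it need not be assumed with at most two integer variables. For any number of integer variables we prove $V_D\ge\min\{V_P,V_E\}$, where $V_E$ is the infimum of the objective over a class of rays defined by a Diophantine condition. These statements form Theorem 3, which contains the theorem of [9] and also gives conditions for dual attainment. Theorem 4 shows that neither the degree three nor the number two can be increased.

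The connection between stability and augmented Lagrangian duality is due to Rockafellar [18]. Rubinov, Huang and Yang [20], Wang, Yang and Yang [21] and Dolgopolik [6] enlarged the class of Lagrangians for which a zero gap is equivalent to stability. Those results leave stability to be verified, and the usual tool is level-boundedness [19, Theorem 11.59]. Feizollahi, Ahmed and Sun [7], Gu, Ahmed and Dey [10] and Bhardwaj, Narayanan and Pathapati [2] obtained exact duality for mixed-integer programs with linear, convex quadratic and convex objectives, respectively. Lefebvre and Schmidt [14] treated nonconvex programs on compact sets. Peng, Kasimbeyli, Flores-Bazán and Yao [17] allowed nonconvex Lipschitz objectives on finite unions of polyhedra. Our objectives need not be convex, Lipschitz or level-bounded, and our sets may be infinite unions of polyhedra.

Several of our tools come from work on the existence of solutions. Andronov, Belousov and Shironin [1] extended the Frank–Wolfe theorem [8] to cubics; see Klatte [13]. Retreating along a limiting recession direction is the classical device of that subject, and we claim no priority for the purely continuous case. Del Pia [5] characterized unbounded integer cubic programs by thin neighborhoods of rays, an idea that reappears in Lemma 3. The cubic form in Example 3 was used for other purposes by Bienstock, Del Pia and Hildebrand [3]. To our knowledge, the duality results for cubics with unbounded integer variables, and the threshold between two and three such variables, are new.

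## 2. DUALITY FOR PIECEWISE CUBIC PROGRAMS

We use three assumptions on $\varphi$. Norms are Euclidean, and $\inf\emptyset=+\infty$.

**ASSUMPTION B.1.** $\varphi(0,y,r)=0$ for all $(y,r)\in T$.

**ASSUMPTION B.2.** $\varphi(u,0,r)$ is nonnegative and nondecreasing in $r$. For each $r$ it is bounded near $u=0$.

**ASSUMPTION B.3.** For all $\delta>0$ and $\bar r\ge0$,

$$\lim_{r\to\infty}\ \inf_{\|u\|\ge\delta}\,[\varphi(u,0,r)-\varphi(u,0,\bar r)]=+\infty .$$

These follow from A.1, A.3 and A.4 of [9]. Assumption A.5 of that paper is not needed.

**DEFINITION 1.** Program (P) satisfies the *boundedness condition* if $H(0,\bar r)>-\infty$ for some $\bar r$. It is *stable on* $S_0\subset S$ if

$$\lim_{\delta\downarrow0}\ \inf\{f(x):x\in S_0,\ \|g(x)\|\le\delta\}\ge V_P .$$

Stability of degree 0 implies stability on $S$. Stability on $S_0$ is automatic if $S_0$ is empty, or if it is compact with $f$ lower semicontinuous and $g$ continuous on it.

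Let $\Gamma=\mathbb Z^p\times\mathbb R^{n-p}$, and let $\pi x$ denote the first $p$ coordinates of $x$. For $d\in\mathbb R^n$, let $\Lambda(d)$ be the smallest rational subspace of $\mathbb R^p$ containing $\pi d$, and put

$$\rho(d)=\dim\Lambda(d),\qquad \Gamma(d)=\{x:\pi x\in\mathbb Z^p+\Lambda(d)\}.$$

Thus $\rho(d)$ is the dimension over $\mathbb Q$ of the span of the entries of $\pi d$. The homogeneous part of degree three of a polynomial $f$ is denoted by $f_3$.

**DEFINITION 2.** A *cubic piece* of (P) is a subset $Q\cap\Gamma$ of $S$, with $Q$ a polyhedron, that has the following properties.

(a) On $Q\cap\Gamma$, the objective agrees with a real polynomial of degree at most three, again denoted by $f$, and $g(x)=Ax-c$.

(b) The cone $C$ of recession directions $d$ of $Q$ with $Ad=0$ is generated by finitely many vectors of $\Gamma$.

The *rank* of the piece is $\max\{\rho(d):d\in C,\ f_3(d)=0\}$.

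Condition (b) holds if $A$ and the matrix of $Q$ are rational, whatever the right-hand sides. It holds for all real data if $p\le1$. The rank is at most the number of integer variables that are unbounded on $Q$.

**DEFINITION 3.** A ray $x+sd$ ($s\ge0$, $d\neq0$) is *flat* for a cubic piece if it lies in $\{x\in Q:Ax=c\}$ and the polynomial $f$ is constant on it. This constant is its *value*. A ray is *exceptional* if $x\in\Gamma(d)$ and

$$\liminf_{s\to\infty}\sqrt s\,\Delta(s)>0,\qquad\text{where }\Delta(s)=\operatorname{dist}(\pi(x+sd),\mathbb Z^p).\tag{2.1}$$

The infimum of the values of the exceptional flat rays is denoted by $V_E$.

Through Theorem 2 we study a single piece in the following normalized form. The recession cone $C$ of $Q$ is generated by $v_1,\dots,v_k\in\Gamma$, and $X=Q\cap\Gamma$ is nonempty. There is one constraint $h(x)=0$, where $h$ is affine and $0\le h\le1$ on $Q$. Hence $h$ is constant along $\operatorname{span}C$. We write

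$$V=\inf\{f(x):x\in X,\ h(x)=0\},\qquad X(d)=Q\cap\Gamma(d).$$

The letter $\kappa$ denotes a positive constant that may change between occurrences. The first lemma uses the decomposition of Meyer [16].

**Lemma 1.** *Let $a$ be affine and nonnegative on $X$, with linear part $a_1$. There are $\alpha,\kappa>0$ such that each $x\in X$ satisfies one of the following:*

(i) *$\|x-x'\|\le\kappa a(x)$ for some $x'\in X$ with $a(x')=0$;*

(ii) *$a(x)\ge\alpha$, and $\|x-e\|\le\kappa a(x)$ for some $e\in C$ with $a_1(e)=0$.*

*The same holds with $X(d)$ in place of $X$. Moreover, every $x\in X$ with $h(x)$ sufficiently small lies on a segment $[x',x'']\subset X$ with*

$$x=(1-\tau)x'+\tau x'',\quad h(x')=0,\quad 0\le\tau\le\kappa h(x),\quad\|x''-x'\|\le\kappa.\tag{2.2}$$

**Proof.** Write $Q=P+C$ with $P$ a polytope. The set $B=(P+\sum_i[0,1]v_i)\cap\Gamma$ is a finite union of polytopes. Taking integer parts of the coefficients of the $v_i$ shows that $X$ consists exactly of the points $x=\beta+\sum_in_iv_i$ with $\beta\in B$ and integers $n_i\ge0$. In particular $a_1(v_i)\ge0$.

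Write $x=\beta+e+e'$, where $e$ collects the terms with $a_1(v_i)=0$. Then $a(x)=a(\beta)+a_1(e')$ and $\|e'\|\le\kappa a_1(e')$. Let $\alpha$ be the least positive value of $a$ at a vertex of one of the polytopes, or $1$ if there is none.

If $a(\beta)\ge\alpha$, then (ii) holds because $B$ is bounded. Otherwise express $\beta$ as a convex combination of the vertices of its polytope, and collect the vertices at which $a=0$. This gives $\beta=(1-\tau)\beta'+\tau\beta''$, with $\beta',\beta''$ in that polytope, $a(\beta')=0$ and $\tau\le a(\beta)/\alpha<1$. Then (i) holds with $x'=\beta'+e$.

For $a=h$ we have $e'=0$, and $x''=\beta''+e$ gives (2.2). The argument is unchanged if $\Gamma(d)$ replaces $\Gamma$. ∎

We need two classical facts [11, Chapter XXIII]. By Kronecker's theorem, a half-line whose direction has rationally independent coordinates is dense modulo the integer lattice. By Chebyshev's theorem, if $\theta$ is irrational and $\beta$ is real, then $\operatorname{dist}(l\theta+\beta,\mathbb Z)<3/l$ for infinitely many positive integers $l$.

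**Lemma 2.** *Let $0\ne d\in C$. There is a subspace $F$, with $d\in F\subset\operatorname{span}C$ and $\pi F=\Lambda(d)$, such that $d+e\in C$ for all small $e\in F$. For each $x\in X(d)$ there are $s_j\to\infty$ and $e_j\in F$ with*

$$e_j\to0,\qquad x+s_jd+e_j\in X.\tag{2.3}$$

*If the ray $x+sd$ is not exceptional, we can also arrange that $s_j\|e_j\|^2\to0$. No ray with $\rho(d)\le2$ is exceptional.*

**Proof.** Write $d=\sum\lambda_iv_i$ with $\lambda_i\ge0$, and put

$$F=\{e\in\operatorname{span}\{v_i:\lambda_i>0\}:\pi e\in\Lambda(d)\}.$$

The projection of this span is rational and contains $\pi d$, so it contains $\Lambda(d)$. The stated properties of $F$ follow.

In a basis of the lattice $\Lambda(d)\cap\mathbb Z^p$, the coordinates of $\pi d$ are rationally independent. Kronecker's theorem therefore gives $s_j\to\infty$ with $\Delta(s_j)\to0$. For a nonexceptional ray we can choose $s_j$ with $s_j\Delta(s_j)^2\to0$.

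Distinct integer translates of $\Lambda(d)$ are uniformly separated. Hence, for large $j$, the vector from $\pi(x+s_jd)$ to the nearest integer point lies in $\Lambda(d)$. Let $e_j$ be its image under a fixed linear right inverse of $\pi|_F$. Then $x+s_j(d+e_j/s_j)\in X$ for large $j$, and $\|e_j\|\le\kappa\Delta(s_j)$.

If $\rho(d)\le1$, then $\Delta(s)=0$ for arbitrarily large $s$. If $\rho(d)=2$, scale $d$ and choose the lattice basis so that $\pi d$ has coordinates $(\theta,1)$. After an integer translation, the second coordinate of $\pi(x+sd)$ is integral along a progression $s=s_0+l$. Chebyshev's theorem gives $\Delta(s)=O(1/s)$ along a subsequence. ∎

If $f_3(d)=0$, we can write

$$f(x+sd)=f(x)+s\,b(x)+s^2a(x),\tag{2.4}$$

where $a$ is affine and $b$ has degree at most two. Both depend on $d$. If $a_1$ is the linear part of $a$ and $b_2$ the quadratic part of $b$, then

$$f_3(e+sd)=f_3(e)+s\,b_2(e)+s^2a_1(e).\tag{2.5}$$

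**Lemma 3.** *Suppose that $f$ is bounded below on $X$, or that $p=0$ and $f$ is bounded below on each ray in $Q$. Then $f_3\ge0$ on $C$. If $0\neq d\in C$ and $f_3(d)=0$, then $a_1=0$ on $F$, and*

$$a(x)\ge0,\qquad b(x)\ge-\kappa(1+\|x\|)\,a(x)\qquad\text{for all }x\in X(d).\tag{2.6}$$

*Consequently, for $x\in X(d)$, the polynomial $f$ is bounded below on the ray $x+sd$, and*

$$f(x+sd)\ge f(x)\qquad\text{whenever }s\ge\kappa(1+\|x\|).\tag{2.7}$$

**Proof.** If $v$ is a nonnegative integer combination of the $v_i$ and $x\in X$, then $f(x+lv)$ is bounded below for $l=1,2,\dots$. Thus $f_3(v)\ge0$. Homogeneity and continuity give $f_3\ge0$ on $C$.

For $e\in F$, the function $\tau\mapsto f_3(d+\tau e)$ has a local minimum at $0$. By (2.5), $a_1(e)=0$. At the points (2.3) we therefore have

$$f(x+s_jd+e_j)=f(x+e_j)+s_jb(x+e_j)+s_j^2a(x).\tag{2.8}$$

These numbers are bounded below; when $p=0$ we take $e_j=0$. Hence $a\ge0$ on $X(d)$, and $b\ge0$ at the points of $X(d)$ where $a=0$. Similarly, (2.5) gives $b_2(e)\ge0$ whenever $e\in C$ and $a_1(e)=0$.

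Apply Lemma 1 to $a$ on $X(d)$. The points $x'$ and $e$ obtained there have norm $O(1+\|x\|)$, and $\nabla b$ grows at most linearly. In case (i),

$$b(x)\ge b(x')-\kappa(1+\|x\|)a(x),\qquad b(x')\ge0.$$

In case (ii), the first inequality holds with $e$ in place of $x'$, and

$$b(e)\ge b_2(e)-\kappa(1+\|x\|)\ge-(\kappa/\alpha)(1+\|x\|)a(x).$$

This proves (2.6). The remaining statements follow from (2.4). ∎

The following observation will be used repeatedly. Suppose that $x_j\in Q$ and $x_j=t_jd+o(t_j)$ with $t_j\to\infty$. Then $d\in C$, and $f_3(d)\le0$ if $f(x_j)$ is bounded above. If $0<\varepsilon<1$ and $N_j=(1-\varepsilon)t_j+O(1)$, then for large $j$

$$\xi_j:=x_j-N_jd=\varepsilon t_jd+o(t_j)\in Q.\tag{2.9}$$

Indeed, an inequality $\omega^Tx\le\beta$ of $Q$ is unaffected if $\omega^Td=0$, and holds eventually if $\omega^Td<0$.

Call $x\in X$ *reduced* if it has least norm in the closed set $\{x'\in X:h(x')=h(x),\ f(x')\le f(x)\}$. Every point of $X$ can be replaced by a reduced one without changing $h$ or increasing $f$.

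**Lemma 4.** *Under the hypothesis of Lemma 3, let $x_j$ be reduced points with $f(x_j)$ bounded above. If $x_j=t_jd+o(t_j)$ with $t_j\to\infty$ and $d\ne0$, then $f_3(d)=0$ and $\rho(d)\ge2$.*

**Proof.** Lemma 3 and the observation above give $f_3(d)=0$. If $\rho(d)\le1$, rescale so that $d\in\Gamma$, and take integers $N_j$ in (2.9). For large $j$ we have $\xi_j\in X$, $h(\xi_j)=h(x_j)$ and $\|\xi_j\|<\|x_j\|$. If $\varepsilon$ is small, (2.7) gives $f(\xi_j)\le f(x_j)$. This contradicts the assumption that $x_j$ is reduced. ∎

We are interested in the inequality

$$f(x)\ge V-\kappa h(x)\qquad\text{for all }x\in X.\tag{2.10}$$

**Corollary 1.** *Let $f$ be bounded below on $X$, and let $V$ be finite. If (2.10) fails for every $\kappa$, there are reduced points $x_j$ with*

$$f(x_j)<V-jh(x_j),\qquad h(x_j)\to0,\qquad\|x_j\|\to\infty.\tag{2.11}$$

*In particular, (2.10) holds for some $\kappa$ if $p\le1$.*

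**Proof.** Choose reduced points satisfying the first inequality. The lower bound on $f$ gives $h(x_j)\to0$. Along a bounded subsequence, (2.2) and the local Lipschitz continuity of $f$ would give $f(x_j)\ge V-O(h(x_j))$, which is impossible. If $p\le1$, a limit point of $x_j/\|x_j\|$ would contradict Lemma 4. ∎

The next lemma is an error bound of the type studied by Luo and Sturm [15]. We include a proof that covers unbounded polyhedra.

**Lemma 5.** *Let $q$ be a polynomial of degree at most two that is nonnegative on a nonempty polyhedron $P$. There are $\eta,\kappa>0$ and a finite, possibly empty, family of nonempty polyhedra $Z\subset P\cap\{q=0\}$ such that each $x\in P$ with $q(x)<\eta^2$ is within $\kappa\sqrt{q(x)}$ of one of them.*

**Proof.** Using generating points and rays, write $P=\{G\lambda:\lambda\ge0,\ w^T\lambda=1\}$, where $w$ is a nonzero 0–1 vector. Homogenization gives a symmetric matrix $M$ with $q(G\lambda)=\lambda^TM\lambda$ whenever $w^T\lambda=1$. By scaling and continuity, $\lambda^TM\lambda\ge0$ for all $\lambda\ge0$.

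Represent $x\in P$ in this way as $G\lambda$. Let $\sqrt{q(x)}<\varepsilon<\eta$ and $I=\{i:\lambda_i\ge\varepsilon\}$. For $i\in I$ we may change $\lambda_i$ by $\pm\varepsilon$, which gives

$$0\le\varepsilon^2\pm2\varepsilon(M\lambda)_i+\varepsilon^2M_{ii}.$$

Thus $\lambda$ violates by at most $\kappa\varepsilon$ the linear system

$$\mu\ge0,\quad w^T\mu=1,\quad\mu_i=0\ (i\notin I),\quad(M\mu)_i=0\ (i\in I).$$

There are finitely many such systems, and the violation of an inconsistent linear system has a positive lower bound. For small $\eta$ the system is therefore consistent. By Hoffman's theorem [12], the distance to its solution set is at most a constant times the violation.

Every solution satisfies $\mu^TM\mu=0$. Take for the sets $Z$ the images under $G$ of the nonempty solution sets, and let $\varepsilon\downarrow\sqrt{q(x)}$. ∎

**Lemma 6.** *If $f$ is bounded below on each ray of a polyhedron $P$, it is bounded below on $P$. If, in addition, $q$ is as in Lemma 5 and $f\ge\gamma\in\mathbb R$ on $P\cap\{q=0\}$, then $f\ge\gamma-\kappa\sqrt q$ on $P$.*

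**Proof.** Take $p=0$ and $h=0$. By Lemma 4, reduced points with $f(x_j)\to-\infty$ would form a bounded sequence, which is impossible. This proves the first statement.

Let $Z=\{x:\omega_i^Tx\le\beta_i\ \text{for all }i\}$, with $\|\omega_i\|\le1$, be one of the sets in Lemma 5. Apply Corollary 1, with $p=0$, to

$$\{(x,h):x\in P,\ 0\le h\le1,\ \omega_i^Tx\le\beta_i+h\ \text{for all }i\}.$$

It gives $f(x)\ge\gamma-\kappa\operatorname{dist}(x,Z)$ for $x\in P$ with $\operatorname{dist}(x,Z)\le1$. Lemma 5 now proves the assertion where $q$ is small. Elsewhere it follows from the lower bound on $f$. ∎

We turn to the directions that Lemma 4 does not exclude.

**Lemma 7.** *Let $f$ be bounded below on $X$, and let $x+sd$ be a flat ray with $x\in X(d)$. If the ray is not exceptional, or if $\deg f\le2$, its value is at least $V$.*

**Proof.** We have $f_3(d)=0$ and $a(x)=b(x)=0$. For $e\in F$ and large $s$, the point $x+e+sd$ lies in $X(d)$. Since $a(x+e)=0$, the value of $f$ there is $f(x+e)+s\,b(x+e)$. Lemma 3 thus gives $b(x+e)\ge0$ for all $e\in F$.

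As $b(x)=0$, it follows that $b(x+e)=O(\|e\|^2)$ on $F$. If $\deg f\le2$, then $b$ is affine, so $b(x+e)=0$ on $F$. In either case of the lemma, Lemma 2 provides points of $X$ with $h=0$ at which (2.8) tends to $f(x)$. ∎

**Lemma 8.** *Let $f$ be bounded below on $X$, let $0\ne d\in C$, and let $f_3(d)=0$. Suppose that every flat ray $x+sd$ with $x\in X(d)$ has value at least $\gamma\in\mathbb R$. Let $x_j\in Q$ satisfy $x_j=t_jd+o(t_j)$ with $t_j\to\infty$, and let $\pi x_j\in z+\Lambda(d)$ for a fixed $z\in\mathbb Z^p$. Then*

$$f(x_j)\ge\gamma-O\big(h(x_j)+1/t_j\big).\tag{2.12}$$

**Proof.** Replace $Q$ by its slice $\{x\in Q:\pi x\in z+\Lambda(d)\}$. The slice meets $\Gamma$ by Lemma 2. Its recession cone is the image, under $\lambda\mapsto\sum\lambda_iv_i$, of the rational cone $\{\lambda\ge0:\sum\lambda_i\pi v_i\in\Lambda(d)\}$. It is therefore generated by vectors of $\Gamma$. Using a basis of $\Lambda(d)\cap\mathbb Z^p$ as coordinates, we may assume that $\rho(d)=p$ and $X(d)=Q$. We also normalize $\|d\|=1$.

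We first bound $f$ below on all real points of $Q$ in a cone around $d$. Let $\Theta$ be the set of directions of rays in $Q$ on which $f$ is unbounded below. By Lemma 3, each $e\in\Theta$ has $\rho(e)<p$. Thus $\Theta$ is covered by the countably many hyperplanes $\{e:l^T\pi e=0\}$ with $0\ne l\in\mathbb Z^p$.

The set $\Theta$ is semialgebraic, so it is a finite union of connected analytic manifolds [4, Chapter 2]. By Baire's theorem and the identity theorem, each of these manifolds lies in one of the hyperplanes. None of the hyperplanes contains $d$, so $d\notin\overline\Theta$. Hence there is a polyhedral cone $K$, with $d$ in its interior, that misses $\Theta$ and on which $\|x\|\le2d^Tx$. By Lemma 6, $f$ is bounded below on $P=Q\cap K$.

Apply Lemma 3 to $P$, with no integer variables, and let $\kappa_1$ be the constant in (2.6). Define

$$\ell(x)=(\kappa_1+1)(1+2d^Tx),\qquad q=b+\ell a.$$

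Then $\deg q\le2$ and $q\ge a\ge0$ on $P$. At a zero of $q+h^2$ in $P$ we have $a=b=h=0$. Such a point starts a flat ray with direction $d$, so $f\ge\gamma$ there. Lemma 6, applied to $q+h^2$, gives

$$f\ge\gamma-\kappa_2h-\kappa_2\sqrt q\qquad\text{on }P.\tag{2.13}$$

For large $j$ we have $x_j\in P$. Use (2.9) in $P$, with $\varepsilon$ so small that $N_j\ge\ell(\xi_j)$ eventually. By (2.4) and (2.13),

$$\begin{aligned}
f(x_j)&\ge f(\xi_j)+N_jq(\xi_j)\\
&\ge\gamma-\kappa_2h(x_j)-\kappa_2\sqrt{q(\xi_j)}+N_jq(\xi_j)\\
&\ge\gamma-\kappa_2h(x_j)-\frac{\kappa_2^2}{4N_j}.
\end{aligned}$$

This is (2.12). ∎

A sequence may escape in several directions at different speeds. The next lemma merges these directions into one.

**Lemma 9.** *Let $f$ be bounded below on $X$. Let $x_j\in X$ satisfy $\|x_j\|\to\infty$, with $f(x_j)$ bounded above. Along a subsequence there are $z\in\mathbb Z^p$, a vector $0\ne d\in C$ with $f_3(d)=0$, numbers $t_j\to\infty$ and points $\xi_j\in Q$ such that*

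$$\pi x_j,\ \pi\xi_j\in z+\Lambda(d),\quad \xi_j=t_jd+o(t_j),\quad h(\xi_j)=h(x_j),\quad f(\xi_j)\le f(x_j).$$

**Proof.** Repeatedly extract a limiting direction and project onto its orthogonal complement. Along a subsequence this gives

$$x_j=\sum_{i=1}^{\nu}t_{ij}e_i+O(1),$$

with orthonormal vectors $e_i$, where $t_{ij}\to\infty$ and $t_{i+1,j}/t_{ij}\to0$.

We construct inductively $d_i\ne0$ with $\pi e_1,\dots,\pi e_i\in\Lambda(d_i)$, and points

$$\xi^i_j=t_{ij}d_i+\sum_{l>i}t_{lj}e_l+O(1)\in X(d_i)$$

with $h(\xi^i_j)=h(x_j)$ and $f(\xi_j^i)\le f(x_j)$ for large $j$. These properties imply $d_i\in C$ and $f_3(d_i)=0$. Start with $d_1=e_1$ and $\xi_j^1=x_j$.

Given step $i<\nu$, put

$$d_{i+1}=\sigma d_i+e_{i+1},\qquad N_j=t_{ij}-\sigma t_{i+1,j},\qquad\xi_j^{i+1}=\xi_j^i-N_jd_i .$$

Take $\sigma$ so large that $\omega^Td_{i+1}<0$ for each inequality $\omega^Tx\le\beta$ of $Q$ with $\omega^Td_i<0$. Then $\xi_j^{i+1}\in X(d_i)$ for large $j$. Since $\|\xi_j^{i+1}\|=o(N_j)$, inequality (2.7) gives $f(\xi_j^{i+1})\le f(\xi_j^i)$. The value of $h$ is unchanged.

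A rational subspace that contains $\sigma\pi d_i+\pi e_{i+1}$ for two values of $\sigma$ contains both $\pi d_i$ and $\pi e_{i+1}$. By avoiding countably many values of $\sigma$, we can therefore ensure that $\Lambda(d_{i+1})$ contains $\Lambda(d_i)$ and $\pi e_{i+1}$. Then $X(d_i)\subset X(d_{i+1})$, which completes the induction.

Take $d=d_\nu$, $t_j=t_{\nu j}$ and $\xi_j=\xi_j^\nu$. The integer vectors $\pi x_j$ stay within a bounded distance of $\Lambda(d)$, so a subsequence lies in a single translate $z+\Lambda(d)$. By construction, $\pi(\xi_j-x_j)\in\Lambda(d)$. ∎

**Theorem 1.** *If $f$ is bounded below on the normalized piece $X$, then*

$$\lim_{\delta\downarrow0}\ \inf\{f(x):x\in X,\ h(x)\le\delta\}\ge\min\{V,V_E\}.$$

*The right-hand side equals $V$ if the rank is at most two or if $\deg f\le2$.*

**Proof.** If the inequality fails, there are real numbers $\gamma'<\gamma<\min\{V,V_E\}$ and points $x_j\in X$ with $h(x_j)\to0$ and $f(x_j)\le\gamma'$. Since $X$ is closed and $\gamma'<V$, we have $\|x_j\|\to\infty$.

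Take $d$ and $\xi_j$ from Lemma 9. By Lemma 7 and the definition of $V_E$, every flat ray $x+sd$ with $x\in X(d)$ has value at least $\gamma$. Lemma 8 gives $f(x_j)\ge f(\xi_j)\ge\gamma-o(1)$, a contradiction.

The direction of a flat ray is a zero of $f_3$ in $C$. If the rank is at most two, Lemma 2 therefore gives $V_E=+\infty$. If $\deg f\le2$, Lemma 7 gives $V_E\ge V$. ∎

**Theorem 2.** *If $f$ is bounded below on the normalized piece $X$, the rank is at most two, and $V$ is finite, then (2.10) holds for some $\kappa$.*

**Proof.** Otherwise take reduced points as in (2.11), and put $R_j=\|x_j\|$. Along a subsequence, $x_j=R_jd+o(R_j)$ with $\|d\|=1$. By Lemma 4, $f_3(d)=0$ and $\rho(d)\ge2$.

Lemma 9 places a further subsequence of $\pi x_j$ in an integer translate of a rational subspace of dimension at most two. That subspace contains $\pi d$, so it equals $\Lambda(d)$. By Lemmas 2 and 7, the hypothesis of Lemma 8 on flat rays holds with $\gamma=V$.

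Write $x_j=(1-\tau_j)x_j'+\tau_jx_j''$ as in (2.2), and put

$$\psi_j(t)=f\big((1-t)x_j'+tx_j''\big),\qquad\sigma_j=\max\{\tau_j,1/R_j\}.$$

The segments have bounded length, and $\pi$ is constant on each of them. At the point with parameter $\sigma_j$ we have $h\le\sigma_j$. Since $h(x_j')=0$, Lemma 8 applied to these points yields

$$\psi_j(0)\ge V,\qquad\psi_j(\sigma_j)\ge V-\kappa\sigma_j .$$

If $\sigma_j=\tau_j$, then $f(x_j)\ge V-\kappa\tau_j$. Otherwise $\tau_j<\sigma_j=1/R_j$. Because $f$ has degree at most three, $|\psi_j''|\le\kappa R_j$ on $[0,1]$. Linear interpolation then gives

$$\psi_j(\tau_j)\ge\Big(1-\frac{\tau_j}{\sigma_j}\Big)\psi_j(0)+\frac{\tau_j}{\sigma_j}\psi_j(\sigma_j)-\kappa R_j\tau_j\sigma_j\ge V-2\kappa\tau_j .$$

In both cases $f(x_j)\ge V-O(h(x_j))$, contrary to (2.11). ∎

We now return to (P).

**THEOREM 3** (Strong duality theorem). *Let $\varphi$ satisfy B.1–B.3, and let (P) satisfy the boundedness condition. Suppose that $S=S_0\cup S_1\cup\dots\cup S_N$, where $S_1,\dots,S_N$ are cubic pieces and (P) is stable on the possibly empty set $S_0$. Let $V_E$ be the infimum of the values of the exceptional flat rays of all the pieces.*

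(i) *We have*

$$V_P\ge V_D\ge\lim_{r\to\infty}H(0,r)\ge\min\{V_P,V_E\}.\tag{2.14}$$

(ii) *If each piece has rank at most two or an objective of degree at most two, then $V_P=V_D$.*

(iii) *Suppose that $S_0=\emptyset$, that (P) is feasible, and that each piece has rank at most two. There are $\kappa,\delta,r_0>0$ such that*

$$0\le V_P-H(y,r)\le\sup_{\|u\|\le\delta}\,[\kappa\|u\|-\varphi(u,y,r)]\tag{2.15}$$

*for every $(y,r)\in T$ with $\varphi(\cdot,y,r)\ge\varphi(\cdot,0,r_0)$.*

**Proof.** Assumption B.1 gives $H\le V_P$. Let $H(0,\bar r)\ge\bar q\in\mathbb R$. By B.2 there is $\delta_0>0$ such that $f$ is bounded below on $\{x\in S:\max_i|g_i(x)|\le\delta_0\}$. For each piece form the polyhedron

$$\widehat Q=\{(x,h):x\in Q,\ 0\le h\le1,\ |(Ax-c)_i|\le\delta_0h\ \text{for all }i\},$$

in which $h$ is a continuous variable. Every point of the piece with $\|g(x)\|\le\delta_0$ lifts to $\widehat Q$ with $h=\|g(x)\|/\delta_0$.

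We may ignore the piece if $\widehat Q$ has no mixed-integer point. Otherwise we obtain a normalized piece with recession cone $C\times\{0\}$, on which $f$ is bounded below. It has the same rank and the same flat rays, and its optimal value satisfies $V\ge V_P$.

Let $\gamma<\min\{V_P,V_E\}$ be real. By Theorem 1 and stability on $S_0$, there is $\delta>0$ such that $f(x)\ge\gamma$ whenever $x\in S$ and $\|g(x)\|\le\delta$. At these points $L(x,0,r)\ge\gamma$ by B.2. At all other points, B.3 gives, uniformly for large $r$,

$$L(x,0,r)\ge\bar q+\varphi(g(x),0,r)-\varphi(g(x),0,\bar r)\ge\gamma.\tag{2.16}$$

This proves (i). The last statement of Theorem 1 then gives (ii).

For (iii), Lemma 1 shows that $h$ is bounded away from zero on each normalized piece with $V=+\infty$. Applying Theorem 2 to the other pieces, we find $\kappa,\delta>0$ such that

$$f(x)\ge V_P-\kappa\|g(x)\|\qquad\text{for }x\in S,\ \|g(x)\|\le\delta.\tag{2.17}$$

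As in (2.16), choose $r_0$ such that $L(x,0,r_0)\ge V_P$ whenever $\|g(x)\|\ge\delta$. Together with (2.17), this gives (2.15). ∎

The case $N=0$ contains Theorem 4 of [9], and the step (2.16) is the familiar argument of [9, 18]. When $S_0=\emptyset$, no stability assumption remains. The boundedness condition cannot be removed in turn: for the multiplier functions of [9], its failure implies $V_D=-\infty$ [9, Lemma 8]. For rank three or more, the condition $V_E\ge V_P$ is sufficient for a zero gap; we do not claim that it is necessary.

## 3. EXAMPLES OF MULTIPLIER FUNCTIONS AND PROGRAMS

We first illustrate Theorem 3 and then show that its restrictions are needed.

**EXAMPLE 1.** Let (P) satisfy the hypotheses of Theorem 3(iii) for the function $\varphi$ in question.

- For $\varphi=\sum_iy_i|u_i|+r\|u\|^2$ with $y\ge0$, which is the first example in [9], we obtain $H(y,r)=V_P$ as soon as $r\ge r_0$ and all $y_i\ge\kappa$.
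- For the sharp Lagrangian, $\varphi=y^Tu+r\|u\|$, we obtain $H(0,r)=V_P$ for all large $r$.
- For $\varphi=y^Tu+r\|u\|^2$, we obtain $V_P-H(0,r)\le\kappa^2/(4r)$ for $r\ge r_0$.

**EXAMPLE 2.** In rank two the problem cannot, in general, be confined to a compact set. Let $S=\{(z_1,z_2,x)\in\mathbb Z^2\times\mathbb R:z_2\ge1\}$, and put

$$w=x-\sqrt2z_2,\qquad f=z_2w^2-w/4,\qquad g=x-z_1 .$$

Since $f\ge-1/64$, Theorem 3 applies. At a feasible point, $w\neq0$, and clearly $f>0$ if $w<0$ or $w>1$. If $0<w\le1$, then $w(w+2\sqrt2z_2)=z_1^2-2z_2^2\ge1$. Hence $z_2w\ge1/(1+2\sqrt2)>1/4$, and again $f>0$.

There are integer pairs with $z_2\to\infty$ and $|z_1-\sqrt2z_2|<1/z_2$. They show that $V_P=0$, and this value is not attained. For the same pairs, the choice $x=\sqrt2z_2+1/(8z_2)$ gives

$$g\to0,\qquad f=-\frac1{64z_2}\le-\frac{|g|}{72}.$$

Thus the order of (2.17) cannot be improved. Every sequence with $f<0$ and $g\to0$ escapes to infinity.

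In the remaining examples, $\varphi$ satisfies B.1–B.3 and $\varphi(\cdot,y,r)$ is continuous at $0$ for every $(y,r)$. In each of them, $f\ge0$ on $S$, and there are points $x_j\in S$ with $f(x_j)=0$ and $g(x_j)\to0$. The boundedness condition then holds, and $V_D=0$.

**EXAMPLE 3.** Let

$$S=\{(z,x,h)\in\mathbb Z^3\times\mathbb R_+^3\times\mathbb R:z_1\ge1,\ |x_i-z_i|\le h\ \text{for }i=1,2,3\},$$

$$f=x_1^3+2x_2^3+4x_3^3-6x_1x_2x_3,\qquad g=h .$$

By the arithmetic–geometric mean inequality, $f\ge0$, with equality exactly when $x_1^3=2x_2^3=4x_3^3$. At a feasible point $x=z$, so equality is impossible and $f$ is a positive integer. The point $z=(1,0,0)$ shows that $V_P=1$.

Let $\theta=2^{1/3}$. By Dirichlet's simultaneous approximation theorem, there are integer vectors $z$ with $z_3\to\infty$ and $\|z-z_3(\theta^2,\theta,1)\|\to0$. Taking $x=z_3(\theta^2,\theta,1)$ and $h=\|x-z\|$, we get $f=0$ and $g\to0$. Hence $V_D=0$.

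Since $f\ge0$ on the underlying polyhedron, (2.14) forces $V_E=0$. The lower bound in (2.14) is therefore attained by a program with a positive gap.

**EXAMPLE 4.** The standard quartic example is $S=\mathbb R^2$, $f=(x_1x_2-1)^2$, $g=x_1$. Here $V_P=1$, while the points $(1/j,j)$ give $V_D=0$.

These two examples settle the range of the result.

**THEOREM 4.** *Let $\varphi$ satisfy B.1–B.3, with $\varphi(\cdot,y,r)$ continuous at $0$ for all $(y,r)$. Fix integers $\nu\ge1$ and $p\ge0$. Consider the programs that have an objective of degree at most $\nu$, at most $p$ integer variables, a mixed-integer polyhedral set $S$, affine constraints, and rational constraint matrices. The boundedness condition implies $V_P=V_D$ throughout this class if and only if*

$$\nu\le2,\qquad\text{or}\qquad\nu=3\ \text{ and }\ p\le2 .$$

**Proof.** Sufficiency is Theorem 3(ii). Necessity follows from Examples 3 and 4, with identically zero constraints added if $m>1$. ∎

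**EXAMPLE 5.** The other requirements in Definition 2 cannot simply be omitted. Each of the following programs has $V_P=1$ and $V_D=0$.

(a) *An irrational recession cone.* Take $S=\{(z_1,z_2,t)\in\mathbb Z^2\times[0,1]:z_2+t\ge1\}$, $f=t$ and $g=z_1-\sqrt2z_2$. The only feasible point is $(0,0,1)$. The pairs of Example 2, with $t=0$, give $V_D=0$.

(b) *A quadratic constraint.* Take $S=\mathbb R^2\times[0,1]$, $f=x_3$ and $g=(x_1,\ x_1x_2+x_3-1)$. Use the points $(1/j,j,0)$.

(c) *A convex set that is not polyhedral.* Take $S=\{x\in\mathbb R^3:x_2^2\le x_1\}$, $f=x_1x_3^2-2x_2x_3+1$ and $g=x_1$. Then $f\ge(x_2x_3-1)^2$ on $S$. Use the points $(1/j^2,1/j,j)$.
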